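# A single sampling schedule that is nearly optimal for every coalition of agents in distributed strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rules for sampling agents in distributed optimization are usually designed for one measure of cost. We show that one rule can serve a large family of measures at once. Consider $n$ agents holding $M$ convex, $L$-smooth components with a $\mu$-strongly convex average, and let $\kappa=L/\mu$. We propose multiscale sampling with variance reduction (MS-VR), whose random schedule is drawn before any data are seen. To reach relative accuracy $\epsilon$, it contacts every coalition $A$ of agents in an expected $O\big((1+\sqrt{\kappa|A|\log n/n})\log(1/\epsilon)\big)$ rounds. For $\kappa\ge n$, $\epsilon\le(2\kappa)^{-2}$ and high dimension, this is within $O(\sqrt{\log n})$ of a worst-case lower bound for linear-span methods, even those with data-driven sampling. In that regime, MS-VR is therefore nearly optimal for every coverage cost without knowing the cost. Prescheduled uniform batches with a bounded number of sizes lose a power of $n$. A second mode of MS-VR needs only sums of replies. On lattices of fixed dimension at least three, with equal local sample sizes and $\kappa\ge M$, it matches the corresponding lower bounds on rounds, transmissions and gradient evaluations simultaneously, up to constants.

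**Keywords:** distributed stochastic optimization; variance reduction; agent sampling; acceleration; communication complexity

**Mathematics Subject Classification:** 90C25, 90C15, 68W15

## 1. Introduction

Variance reduction allows a finite sum to be minimized while most iterations inspect only a few of its terms [1]. In a distributed system, this raises the question of which agents should work, and how often. Jiang et al. [2] combined gradient tracking with snapshots that agents refresh after Bernoulli trials. Zan and Chen [3] replaced those trials by a Metropolis–Hastings rule driven by gradient norms. They treated scalar coordination as negligible and sought to reduce iterations, gradient evaluations and vector transmissions together. Their work leaves open how much a sampling rule can achieve, and whether these goals are compatible.

For smooth strongly convex problems, optimal methods are known for several individual costs. Nesterov's method [4] minimizes the number of rounds. The methods of Lan and Zhou [5] and Allen-Zhu [6] minimize the number of component gradients, with lower bounds given in [5, 7]. For one prescribed split of the objective into two parts, accelerated gradient sliding [8] queries each part at its own optimal rate.

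On networks, Scaman et al. [9] determined the worst-case number of rounds, and Li, Lin and Fang [10] combined optimal gossip and gradient complexities. Nabli and Oyallon [11] and Hendrikx [12] studied the number of individual transmissions. More recent work considers different update rates for different groups in nonsmooth problems [13], known additive query prices [14], and link bandwidths [15].

Many lower bounds in this area have a common form. Call a nonempty set $A$ of agents a *coalition*. The two-party construction of Arjevani and Shamir [16] shows that $A$ must be contacted in order
$$
\sqrt{\kappa|A|/n}\,\log(1/\epsilon) \tag{1.1}
$$
rounds. Taking all agents gives the bound on rounds. Summing over single agents gives the bound on individual contacts. Taking the agents behind a link bounds the traffic on that link.

We ask whether one method can meet (1.1) for all $2^n-1$ coalitions. Standard methods do not. Nesterov's method exceeds it by $\sqrt n$ for single agents, and single-sample methods exceed it by $\sqrt n$ for large coalitions. Mini-batch Katyusha [6] can meet it at both extremes, but exceeds it by $n^{1/4}$ in between.

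Our contributions are the following. The upper bounds assume convex smooth components and a strongly convex average. The optimality statements concern the worst case for linear-span methods in high dimension, with $\kappa\ge n$ and $\epsilon\le(2\kappa)^{-2}$.

1. *One schedule for all coalitions:* MS-VR meets (1.1) in expectation for every coalition, up to $O(\sqrt{\log n})$. It loses only a constant for the total number of rounds and for each single agent.
2. *Near-optimality under unknown costs:* The same run is within $O(\sqrt{\log n})$ of optimal for every coverage cost. Examples include prices for overlapping groups and waiting for the slowest contacted agent. This holds against methods that know the cost and sample using the data.
3. *Necessity of many batch sizes:* Prescheduled uniform batches with only $r$ sizes exceed (1.1) by $\Omega(n^{1/(4r)}/r)$ for some coalition.
4. *Simultaneous guarantees on networks:* A second mode loses $O(\log n)$ but needs only sums of replies, so it can be routed over undirected or directed networks. On lattices of fixed dimension at least three, with equal local sample sizes and $\kappa\ge M$, it is optimal up to constants in rounds, transmissions and gradient evaluations at once.

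The algorithm uses three earlier ideas. Nested snapshots were introduced for nonconvex problems by Zhou, Xu and Gu [17]. Pulling the iterate toward a snapshot is the negative momentum of Katyusha [6]. Mixing proximal terms from several time scales appears in Zhang and Jaillet [13]. The new step is to accelerate with snapshots at all scales while controlling the error of a batch that remains in use for many iterations. The lower bounds are a weighted version of the constructions in [4, 5, 9, 16].

Section 2 gives the models and the algorithm. Section 3 states the main results, Section 4 treats networks, and Section 5 concludes. The Appendix contains the proofs.

## 2. Methodology

We consider $n\ge2$ agents and the problem
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x),\qquad M=\sum_{i=1}^n m_i. \tag{2.1}
$$

### 2.1. Notation and preliminaries

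A *draw* is a pair $a=(i,j)$ obtained by choosing $i$ uniformly and then choosing $j$ uniformly from $\{1,\dots,m_i\}$. Thus $\mathbb E_af_a=f$. For the minimizer $x^*$, write
$$
\Delta(x)=f(x)-f(x^*),\qquad B(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .
$$
Methods start at $0$. A method is *$\epsilon$-accurate* if its output satisfies $\mathbb E\Delta(\hat x)\le\epsilon\Delta(0)$ on every instance of the class considered, in every dimension. Implied constants are universal unless stated otherwise.

**Definition 1** (Span method). *Each participant holds a subspace of $\mathbb R^d$, initially $\{0\}$. It sends only vectors from this subspace and adds to it the vectors it receives. An agent may also add, any finite number of times, a gradient or proximal point of one of its functions at a point of its subspace. All other decisions may be random and may depend on the entire instance.*

The last condition makes scalar coordination free. In particular, it permits sampling based on gradient norms.

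**Definition 2** (Communication models). *In the **coordinator model**, a coordinator without data chooses a batch of agents in each round, sends them vectors and receives their replies. It holds the output. The number of rounds whose batch meets a coalition $A$ is $C(A)$.*

*In the **network model**, agents transmit vectors along the arcs of a graph, one hop per round. All agents must hold the output. The number of transmissions from $A$ to its complement is $X(A)$.*

**Definition 3** (Coverage cost). *A coverage cost charges a round with batch $S$ the amount $\sum_A c_A\mathbf 1\{S\cap A\ne\varnothing\}$, where $c_A\ge0$. The total cost is $\sum_Ac_AC(A)$.*

### 2.2. The single-snapshot scheme

Mini-batch Katyusha keeps one snapshot $u$. It estimates $\nabla f(x)$ by $\nabla f(u)$ plus an average of $b$ differences $\nabla f_a(x)-\nabla f_a(u)$. For $m_i=1$, $b\le n$ and $\kappa\ge n$, its standard schedule uses order $\sqrt\kappa\max\{1,\sqrt n/b\}$ iterations to halve the error.

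A coalition of about $n/b$ agents is met in a constant fraction of those iterations, whereas (1.1) asks for $\sqrt{\kappa/b}$ contacts. The ratio is $\max\{\sqrt b,\sqrt{n/b}\}\ge n^{1/4}$. This suggests using every batch size, with a batch of about $4^\ell$ draws once every $2^\ell$ iterations.

### 2.3. The MS-VR algorithm

Let $N$ be the least power of two with $N\ge8\sqrt\kappa$, and put
$$
J=\min\{\lceil\log_4M\rceil,\log_2N\},\qquad h=\lceil\log_4n\rceil .
$$
A stage has steps $t=0,\dots,N-1$. At level $\ell\in\{0,\dots,J\}$, these steps are divided into consecutive *blocks* of length $2^\ell$. For $\ell<J$, define
$$
\omega_\ell=\frac15\left(\frac{\mathbf 1\{\ell\le h\}}{h+1}+\frac1{(1+|h-\ell|)^2}+\frac1{(J-\ell)^2}\right),\qquad \theta_\ell=\frac{\omega_\ell}{8\cdot2^\ell}. \tag{2.2}
$$
Then $\sum_\ell\omega_\ell\le\pi^2/10<1$. Set $\theta_J=0$, $\vartheta=\sum_\ell\theta_\ell$, and
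$$
\tau=\frac1{2\sqrt\kappa},\qquad \eta=\frac1{2L\tau},\qquad \tau_\ell=\theta_{\ell-1}+\theta_\ell\ \ (1\le\ell\le J),\qquad \tau_0=1-\tau-\sum_{\ell=1}^J\tau_\ell .
$$
These parameters satisfy
$$
\vartheta\le\sum_{\ell<J}2^\ell\theta_\ell\le\tfrac18,\qquad \sum_{\ell=1}^J2^\ell\tau_\ell\le\tfrac38,\qquad \tau_0\ge0. \tag{2.3}
$$

The algorithm keeps snapshots $u_1,\dots,u_J$ and anchors $w_0,\dots,w_{J-1}$. It uses $u_0$ for the current query point. Level $\ell<J$ estimates $\nabla f(u_\ell)-\nabla f(u_{\ell+1})$. Both points stay fixed throughout a level-$\ell$ block, so all the required gradients can be collected in one round at its start. There are two ways to do this.

- **Separate mode.** Make $b_\ell=\lceil4/\theta_\ell\rceil$ independent draws for each step of the block, giving $s_\ell=2^\ell b_\ell$ draws in total. Collect all replies at once. The estimate $v_{\ell,t}$ averages $\nabla f_a(u_\ell)-\nabla f_a(u_{\ell+1})$ over the draws reserved for step $t$.
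- **Summed mode.** Make $s_\ell=\lceil\theta_\ell^{-2}\rceil$ independent draws. Use the average of their gradient differences as $v_{\ell,t}$ throughout the block.

Draws for different blocks and levels are independent. In the separate mode, an agent may return several vectors, and the coordinator stores $O(2^J)$ vectors. In the summed mode, each contacted agent receives two vectors, and only the sum of the replies is needed.

**Algorithm 1** One stage of MS-VR, started at $x^0$

1. Set $y_0=z_0=x^0$. Set all snapshots and anchors to $x^0$.
2. For $t=0,\dots,N-1$:
   - If $t>0$, then for each level $\ell$ whose block starts at $t$, set
   $$u_\ell=2^{-\ell}\!\!\sum_{s=t-2^\ell+1}^{t}\!\!y_s\quad(\ell\ge1),\qquad w_\ell=2^{-\ell}\!\!\sum_{s=t-2^\ell+1}^{t}\!\!z_s\quad(\ell<J).$$
   - Set $x_t=\tau z_t+\tau_0y_t+\sum_{\ell=1}^J\tau_\ell u_\ell$ and $u_0=x_t$.
   - If a level-$J$ block starts, contact all agents to obtain $\nabla f(u_J)$. For each $\ell<J$ whose block starts, use one round to contact its batch.
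   - Set $g_t=\nabla f(u_J)+\sum_{\ell<J}v_{\ell,t}$ and update
   $$z_{t+1}=(1-\vartheta)z_t+\sum_{\ell<J}\theta_\ell w_\ell-\eta g_t,\qquad y_{t+1}=x_t+\tau(z_{t+1}-z_t).$$
3. Return $N^{-1}\sum_{t=1}^Ny_t$.

MS-VR runs $\lceil\log_2(1/\epsilon)\rceil$ stages, each started at the preceding output. Its schedule can be generated in advance from a shared random seed.

### 2.4. Application to networks

On a network, an agent $o$ acts as coordinator and the summed mode is used. For each batch, the query points are sent down a tree and partial sums are sent back up. A final broadcast delivers the output.

On a connected undirected graph of diameter $D$, choose $o$ uniformly at random. Let $\operatorname{St}(S)$ be the least number of edges in a connected subgraph containing $S$. We use the following shallow tree, in the spirit of [18].

Take a closed walk from $o$ through $S$ of length $W\le2\operatorname{St}(S\cup\{o\})$. Join $o$ by a shortest path to every $D$-th position of the walk. This adds at most $W$ edges. A breadth-first tree of the resulting graph has
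$$
\text{depth at most }2D\quad\text{and}\quad\text{at most }4\operatorname{St}(S\cup\{o\})\text{ edges}. \tag{2.4}
$$
The graph affects only the routing. The iterates and the sampling schedule do not depend on it.

## 3. Theoretical results

**Assumption 1.** *Every $f_{i,j}$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. The constants $L$ and $\mu$ are known, and $\kappa=L/\mu$.*

This covers the least-squares problem of [3] whenever the pooled design matrix has full column rank. We use two elementary lemmas.

**Lemma 1.** *Under Assumption 1, for all $u,u',x$,*
$$
\mathbb E_a\|\nabla f_a(u)-\nabla f_a(u')\|^2\le4L\big(B(u,x)+B(u',x)\big).
$$

**Lemma 2.** *Let $1/n\le p\le1$ and $c\ge1$. If $s_\ell\le c^24^\ell$ for all $\ell\le\min\{h,J-1\}$, then*
$$
\sum_{\ell<J}2^{-\ell}\min\{1,s_\ell p\}\le4c\sqrt p .
$$

**Theorem 1.** *Let Assumption 1 hold and $0<\epsilon\le1/2$. In either mode, MS-VR is $\epsilon$-accurate. It uses $O(\sqrt\kappa\log(1/\epsilon))$ rounds in the coordinator model and $O((M+\sqrt{M\kappa})\log(1/\epsilon))$ component gradients. Moreover, every coalition $A$ satisfies*
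$$
\mathbb E\,C(A)=O\!\left(\Big(1+\Lambda\sqrt{\kappa|A|/n}\Big)\log\frac1\epsilon\right), \tag{3.1}
$$
*where $\Lambda=\sqrt{\log n}$ in the separate mode and $\Lambda=\log n$ in the summed mode. If $|A|=1$, then (3.1) holds with $\Lambda=1$ in both modes.*

**Remark 1** (Meaning of the guarantee). One distribution over schedules satisfies (3.1) for all coalitions. The bound is in expectation for each of them. It does not apply to a coalition selected after the draws have been observed.

**Theorem 2.** *Let $\kappa\ge2$ and $0<\epsilon\le(2\kappa)^{-2}$, and put $Q=\sqrt\kappa\ln(1/\epsilon)$. In each case below, there is a finite-dimensional quadratic instance, with $L$-smooth and $\mu$-strongly convex components, on which every $\epsilon$-accurate span method satisfies the stated bound.*

1. *In the coordinator model, for any given weights $c_A\ge0$,*
$$\sum_Ac_A\,\mathbb E\,C(A)\ge\frac Q{28}\sum_Ac_A\sqrt{|A|/n}.$$
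2. *In the network model, for any given weights $c_A\ge0$ on proper coalitions,*
$$\sum_Ac_A\,\mathbb E\,X(A)\ge\frac Q{16}\sum_Ac_A\sqrt{\min\{|A|,n-|A|\}/n}.$$
3. *If an undirected network contains two sets of $k$ agents at distance $\delta\ge1$, the expected number of rounds is at least $\delta Q\sqrt{k/n}/8$.*

**Corollary 1.** *Let Assumption 1 hold, $\kappa\ge n$ and $0<\epsilon\le(2\kappa)^{-2}$. For every coverage cost, the expected cost of the separate mode is at most $O(\sqrt{\log n})$ times the least worst-case expected cost of an $\epsilon$-accurate span method designed for that cost.*

**Remark 2** (Slow agents). Suppose that a round lasts $\max_{i\in S}d_i$, where $d_i$ is a fixed delay of agent $i$. This is a coverage cost, because
$$\max_{i\in S}d_i=\int_0^\infty\mathbf 1\{d_i>t\text{ for some }i\in S\}\,dt.$$
Under the hypotheses of Corollary 1, the optimal time in the coordinator model is therefore
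$$Q\int_0^\infty\sqrt{|\{i:d_i>t\}|/n}\;dt,$$
up to a factor $O(\sqrt{\log n})$. MS-VR attains it without knowing any delay.

**Remark 3** (Data-driven sampling). In the setting of Corollary 1, selecting agents from gradient norms or other scalar information improves the worst-case cost by at most $O(\sqrt{\log n})$. This does not rule out larger gains on particular data sets.

The next result shows that the many levels of MS-VR cannot be replaced by a fixed number of batch sizes.

**Theorem 3.** *Let $\kappa\ge2$ and $0<\epsilon\le(2\kappa)^{-2}$. Consider an $\epsilon$-accurate span method whose sequence of batch sizes is fixed in advance, independently of the objective and its dimension, and takes at most $r$ values. Suppose each batch is a uniformly random subset of its size. Then some coalition satisfies*
$$
\mathbb E\,C(A)\ge\frac{n^{1/(4r)}}{120\,r}\,Q\sqrt{|A|/n}.
$$

For such methods, a polylogarithmic loss requires $\Omega(\log n/\log\log n)$ batch sizes.

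## 4. Consequences for networks

**Theorem 4.** *Let Assumption 1 hold, $\kappa\ge n$ and $0<\epsilon\le(2\kappa)^{-2}$. Run the summed mode.*

1. *On a strongly connected directed graph, route along any out-tree and any in-tree that span the graph and are rooted at $o$. In each tree, an arc with $k$ agents beyond it carries $O(Q\sqrt{k/n}\log n)$ vectors in expectation. This is optimal for span methods within $O(\log n)$ if $k\le n/2$ and the arc is the only one entering those agents (out-tree) or leaving them (in-tree).*
2. *On a connected undirected graph, the routing of Section 2.4 uses $O(DQ)$ rounds and $O((M+\sqrt{M\kappa})\log(1/\epsilon))$ component gradients. In the same run, the expected number of transmissions is within $O(\log^2n)$ of the worst-case optimum for span methods on that graph.*
3. *Suppose in part 2 that every open ball of radius $\rho\in(0,D]$ contains at least $c_0\rho^\alpha$ agents, where $\alpha>2$ and $c_0>0$. Then the expected number of transmissions is $O(\sqrt n\,Q)$, with a constant depending on $\alpha$ and $c_0$. Every $\epsilon$-accurate span method needs $\Omega(\sqrt n\,Q)$ in the worst case.*

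**Corollary 2.** *Let the network be the lattice $\{1,\dots,b\}^k$, with fixed $k\ge3$ and $n=b^k$. Let Assumption 1 hold, all $m_i$ be equal, $\kappa\ge M$ and $0<\epsilon\le(2\kappa)^{-2}$. One run of the summed mode has the following expected costs. Each is optimal for span methods up to a constant depending on $k$, where proximal evaluations, if used, are counted with gradients.*

| Rounds | Vector transmissions | Component gradients |
|---|---|---|
| $O(n^{1/k}\sqrt\kappa\log\frac1\epsilon)$ | $O(\sqrt{n\kappa}\log\frac1\epsilon)$ | $O(\sqrt{M\kappa}\log\frac1\epsilon)$ |

For comparison, a method in which every agent transmits during each of $Q$ iterations uses at least $nQ$ transmissions.

## 5. Conclusions

For smooth strongly convex finite sums with $\kappa\ge n$, at high accuracy, the two-party lower bounds for all coalitions are compatible up to $O(\sqrt{\log n})$. One schedule meets them without knowing the costs or inspecting the data. On lattices of dimension at least three, under the conditions of Corollary 2, there is no conflict between optimal rounds, transmissions and gradient evaluations.

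We have not determined whether the factor $\sqrt{\log n}$ is necessary, or whether the summed mode can attain it. Our lower bounds are restricted to span methods. The results do not cover the nonconvex objectives allowed in [2, 3], and no numerical experiments are reported.

## References

1. R. Johnson, T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, *Adv. Neural Inf. Process. Syst.*, **26** (2013).
2. X. Jiang, X. Zeng, J. Sun, J. Chen, Distributed stochastic gradient tracking algorithm with variance reduction for non-convex optimization, *IEEE Trans. Neural Netw. Learn. Syst.*, **34** (2023), 5310–5321.
3. H. Zan, D. Chen, Distributed stochastic optimization algorithm based on Markov sampling, *AIMS Math.*, **11** (2026), 4123–4146.
4. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
5. G. Lan, Y. Zhou, An optimal randomized incremental gradient method, *Math. Program.*, **171** (2018), 167–215.
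6. Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, *J. Mach. Learn. Res.*, **18** (2018), 1–51.
7. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.*, **29** (2016).
8. G. Lan, Y. Ouyang, Accelerated gradient sliding for structured convex optimization, *Comput. Optim. Appl.*, **82** (2022), 361–394.
9. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, *Proc. Mach. Learn. Res.*, **70** (2017).
10. H. Li, Z. Lin, Y. Fang, Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization, arXiv:2009.04373, 2020.
11. A. Nabli, E. Oyallon, DADAO: Decoupled accelerated decentralized asynchronous optimization, *Proc. Mach. Learn. Res.*, **202** (2023).
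12. H. Hendrikx, A principled framework for the design and analysis of token algorithms, arXiv:2205.15015, 2022.
13. J. Zhang, P. Jaillet, Multi-timescale primal dual hybrid gradient with application to distributed optimization, arXiv:2506.15387, 2025.
14. C. Mohri, A. Globerson, H. Kaplan, T. Koren, Y. Mansour, Cost-aware learning, arXiv:2604.28020, 2026.
15. A. Tyurin, Optimality in decentralized optimization under bandwidth constraints, arXiv:2603.20735, 2026.
16. Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, *Adv. Neural Inf. Process. Syst.*, **28** (2015).
17. D. Zhou, P. Xu, Q. Gu, Stochastic nested variance reduction for nonconvex optimization, *J. Mach. Learn. Res.*, **21** (2020).
18. S. Khuller, B. Raghavachari, N. Young, Balancing minimum spanning trees and shortest-path trees, *Algorithmica*, **14** (1995), 305–321.
19. J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, *J. Comput. Syst. Sci.*, **69** (2004), 485–497.

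## Appendix

*Proof of Lemma 1.* Convexity and smoothness give [4, Theorem 2.1.5]
$$
\|\nabla f_a(u)-\nabla f_a(x)\|^2\le2L\big(f_a(u)-f_a(x)-\langle\nabla f_a(x),u-x\rangle\big).
$$
Apply this to $u$ and $u'$, use $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$, and average over $a$. □

*Proof of Lemma 2.* Levels with $2^\ell\le1/(c\sqrt p)$ have $\ell\le h$. They contribute at most $c^2p\sum2^\ell\le2c\sqrt p$. The remaining levels contribute at most $\sum2^{-\ell}\le2c\sqrt p$. □

We now analyze one stage, conditionally on $x^0$. Let $u_{\ell,t}$ and $w_{\ell,t}$ be the values used at step $t$. Define
$$
B_{\ell,t}=B(u_{\ell,t},x_t),\qquad e_{\ell,t}=v_{\ell,t}-\nabla f(u_{\ell,t})+\nabla f(u_{\ell+1,t}),\qquad e_t=\sum_{\ell<J}e_{\ell,t}.
$$
Then $B_{0,t}=0$, and telescoping gives $g_t=\nabla f(x_t)+e_t$. Also put
$$
R_t=(1-\vartheta)\|z_t-x^*\|^2+\sum_{\ell<J}\theta_\ell\|w_{\ell,t}-x^*\|^2-\|z_{t+1}-x^*\|^2,
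$$
$$
\Xi_t=-\tau\langle e_t,z_{t+1}-x^*\rangle-\frac{L\tau^2}4\|z_{t+1}-z_t\|^2-L\tau^2\sum_{\ell<J}\theta_\ell\|z_{t+1}-w_{\ell,t}\|^2 .
$$

**Proposition 1.** *For every realization of the draws,*
$$
\Delta(y_{t+1})\le\tau_0\Delta(y_t)+\sum_{\ell=1}^J\tau_\ell\big(\Delta(u_{\ell,t})-B_{\ell,t}\big)+L\tau^2R_t+\Xi_t. \tag{A.1}
$$

*Proof.* Smoothness and the definition of $y_{t+1}$ give
$$
f(y_{t+1})\le f(x_t)+\tau\langle\nabla f(x_t),x^*-z_t\rangle+\tau\langle g_t-e_t,z_{t+1}-x^*\rangle+\frac{L\tau^2}2\|z_{t+1}-z_t\|^2. \tag{A.2}
$$
The definition of $x_t$ implies
$$
\tau(x^*-z_t)=\tau(x^*-x_t)+\tau_0(y_t-x_t)+\sum_{\ell=1}^J\tau_\ell(u_{\ell,t}-x_t).
$$
The coefficients on the right are nonnegative and sum to one. By convexity, the first two terms on the right of (A.2) therefore sum to at most
$$
\tau f(x^*)+\tau_0f(y_t)+\sum_{\ell=1}^J\tau_\ell\big(f(u_{\ell,t})-B_{\ell,t}\big).
$$

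Next, the update of $z_t$ gives
$$
\eta g_t=(1-\vartheta)(z_t-z_{t+1})+\sum_{\ell<J}\theta_\ell(w_{\ell,t}-z_{t+1}).
$$
Apply the identity $2\langle w-z,z-x^*\rangle=\|w-x^*\|^2-\|z-x^*\|^2-\|z-w\|^2$ to each term. Since $\tau/(2\eta)=L\tau^2$,
$$
\tau\langle g_t,z_{t+1}-x^*\rangle=L\tau^2\Big(R_t-(1-\vartheta)\|z_{t+1}-z_t\|^2-\sum_{\ell<J}\theta_\ell\|z_{t+1}-w_{\ell,t}\|^2\Big).
$$
Substitute into (A.2) and use $1-\vartheta-\frac12\ge\frac14$. □

**Proposition 2.** *In both modes, $\mathbb E\,\Xi_t\le\sum_{\ell=1}^J\tau_\ell\,\mathbb EB_{\ell,t}$.*

*Proof.* Since $B_{0,t}=0$ and $\theta_J=0$,
$$
\sum_{\ell<J}\theta_\ell(B_{\ell,t}+B_{\ell+1,t})=\sum_{\ell=1}^J\tau_\ell B_{\ell,t}. \tag{A.3}
$$

*Separate mode.* Condition on all draws reserved for steps before $t$. These determine $x_t$, $z_t$ and the snapshots. The draws reserved for step $t$ may already have been evaluated, but they have not affected any iterate. Hence the errors $e_{\ell,t}$ are conditionally independent and centered. In particular, $\mathbb E\langle e_t,z_t-x^*\rangle=0$.

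Drop the last term of $\Xi_t$. Young's inequality and Lemma 1 then give
$$
\mathbb E\,\Xi_t\le\mathbb E\Big[-\tau\langle e_t,z_{t+1}-z_t\rangle-\frac{L\tau^2}4\|z_{t+1}-z_t\|^2\Big]\le\frac{\mathbb E\|e_t\|^2}L\le\sum_{\ell<J}\frac4{b_\ell}\mathbb E(B_{\ell,t}+B_{\ell+1,t}).
$$
Now use $4/b_\ell\le\theta_\ell$ and (A.3).

*Summed mode.* Fix $\ell$, and let $t_0$ be the start of the level-$\ell$ block containing $t$. The draws of blocks starting before $t_0$ determine $u_{\ell,t}$, $u_{\ell+1,t}$ and $w_{\ell,t}$. The draws of the present block are independent of them. Therefore
$$
\mathbb E\langle e_{\ell,t},w_{\ell,t}-x^*\rangle=0,\qquad \mathbb E\|e_{\ell,t}\|^2\le\frac1{s_\ell}\mathbb E\,V(u_{\ell,t},u_{\ell+1,t}),
$$
where $V(u,u')=\mathbb E_a\|\nabla f_a(u)-\nabla f_a(u')\|^2$ is a deterministic function.

Lemma 1 holds for every $x$. We may thus apply it with $x=x_t$, although $x_t$ depends on the present batch. This gives
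$$
\mathbb E\|e_{\ell,t}\|^2\le4L\theta_\ell^2\,\mathbb E(B_{\ell,t}+B_{\ell+1,t}).
$$
Drop the middle term of $\Xi_t$ and apply Young's inequality at each level:
$$
\mathbb E\,\Xi_t\le\sum_{\ell<J}\mathbb E\Big[-\tau\langle e_{\ell,t},z_{t+1}-w_{\ell,t}\rangle-L\tau^2\theta_\ell\|z_{t+1}-w_{\ell,t}\|^2\Big]\le\sum_{\ell<J}\frac{\mathbb E\|e_{\ell,t}\|^2}{4L\theta_\ell}.
$$
Together with (A.3), this proves the claim. □

*Proof of Theorem 1.*

*Accuracy.* Let $Y=\sum_{t=1}^N\Delta(y_t)$ and $Z=\sum_{t=1}^N\|z_t-x^*\|^2$. During its first block, each snapshot or anchor equals $x^0$. Afterwards it is an average over the preceding block. By convexity,
$$
\sum_{t=0}^{N-1}\Delta(u_{\ell,t})\le2^\ell\Delta(x^0)+Y\quad(\ell\ge1),\qquad \sum_{t=0}^{N-1}\|w_{\ell,t}-x^*\|^2\le2^\ell\|x^0-x^*\|^2+Z.
$$
Similarly, $\sum_{t<N}\Delta(y_t)\le\Delta(x^0)+Y$ and $\sum_{t<N}\|z_t-x^*\|^2\le\|x^0-x^*\|^2+Z$. The terms in $Z$ cancel in $\sum_tR_t$, so (2.3) gives $\sum_tR_t\le\frac98\|x^0-x^*\|^2$.

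Sum (A.1) over $t$, take expectations and apply Proposition 2. Since $\tau_0+\sum_{\ell\ge1}\tau_\ell=1-\tau$, we obtain
$$
\tau\,\mathbb EY\le\tfrac{11}8\Delta(x^0)+\tfrac98L\tau^2\|x^0-x^*\|^2\le\tfrac{31}{16}\Delta(x^0).
$$
The last step uses $\|x^0-x^*\|^2\le2\Delta(x^0)/\mu$ and $\kappa\tau^2=1/4$. Because $\tau N\ge4$, the output of the stage has expected gap at most $\mathbb EY/N\le\Delta(x^0)/2$. Iterating proves $\epsilon$-accuracy.

*Rounds and gradients.* A stage has $\sum_{\ell\le J}N2^{-\ell}\le2N<32\sqrt\kappa$ rounds. Its number of full gradients is
$$
N2^{-J}\le1+16\sqrt{\kappa/M}. \tag{A.4}
$$
The numbers of draws satisfy
$$
s_\ell\le40\cdot4^\ell/\omega_\ell\quad\text{(separate mode)},\qquad s_\ell\le128\cdot4^\ell/\omega_\ell^2\quad\text{(summed mode)}. \tag{A.5}
$$
By (2.2), $s_\ell=O(4^\ell(J-\ell)^4)$ in both modes. The sampled batches therefore use
$$
O\Big(N\sum_{\ell<J}2^\ell(J-\ell)^4\Big)=O(N2^J)=O(\sqrt{M\kappa})
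$$
gradients per stage. By (A.4), the full gradients add $O(M+\sqrt{M\kappa})$.

*Coalitions.* Put $p=|A|/n$. A level-$\ell$ batch meets $A$ with probability at most $\min\{1,s_\ell p\}$. The expected number of contacts in a stage is thus at most
$$
N\sum_{\ell<J}2^{-\ell}\min\{1,s_\ell p\}+N2^{-J}. \tag{A.6}
$$
For $\ell\le h$, we have $1/\omega_\ell\le5(h+1)$. By (A.5), Lemma 2 applies with $c=O(\sqrt{\log n})$ in the separate mode and $c=O(\log n)$ in the summed mode. Since $1/M\le p$, the last term of (A.6) is at most $1+16\sqrt{\kappa p}$. This proves (3.1).

For $p=1/n$, use instead
$$
s_\ell=O\big(4^\ell(1+h-\ell)^4\big)\qquad(\ell\le h). \tag{A.7}
$$
The sum in (A.6) is then $O(2^h/n+2^{-h})=O(n^{-1/2})$. □

For the lower bounds, we divide the coordinates into chains. The *index* of a vector in a chain is the position of its last nonzero coordinate there, or zero if there is none.

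**Proposition 3.** *Let $\kappa\ge2$ and $0<\epsilon\le(2\kappa)^{-2}$. Take finitely many pairs $(P_\nu,P'_\nu)$ of disjoint sets with $|P_\nu|=|P'_\nu|=k_\nu\ge1$, and weights $c_\nu>0$. There is a quadratic instance with $L$-smooth, $\mu$-strongly convex components and one chain for each pair, with the following properties.*

1. *In chain $\nu$, local computation by an agent of $P_\nu$ cannot raise the index above the least odd integer that is at least its current index. The same holds for $P'_\nu$ with even integers. Other agents cannot raise the index.*
2. *If $\mathbb E\Delta(\hat x)\le\epsilon\Delta(0)$ and $I_\nu$ is the index of $\hat x$ in chain $\nu$, then*
$$\sum_\nu c_\nu\,\mathbb EI_\nu\ge\frac Q8\sum_\nu c_\nu\sqrt{k_\nu/n}.$$

*Proof.* Put $\lambda_\nu=(L-\mu)k_\nu/(2n)$. Define $\gamma_\nu>0$ by $2\cosh\gamma_\nu-2=\mu/\lambda_\nu$, and let $q_\nu=e^{-\gamma_\nu}$. Since $2\cosh\gamma-2\ge\gamma^2$ and $\kappa\ge2$,
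$$
1/\gamma_\nu\ge\sqrt{\lambda_\nu/\mu}\ge\tfrac12\sqrt{\kappa k_\nu/n}. \tag{A.8}
$$
Choose $T$ so that $q_\nu^{2T}\le\kappa\epsilon$ for all $\nu$.

Chain $\nu$ has coordinates $\xi_1,\dots,\xi_T$, a constant $\xi_0>0$ to be chosen below, and links
$$
\phi_r=(\xi_{r-1}-\xi_r)^2\quad(1\le r\le T),\qquad \phi_{T+1}=(1-q_\nu)\xi_T^2 .
$$
Give each agent of $P_\nu$ the function $\frac{L-\mu}4\sum_{r\text{ odd}}\phi_r$, and each agent of $P'_\nu$ the corresponding sum over even $r$. Sum over the chains, add $\frac\mu2\|x\|^2$ to every agent, and set $f_{i,j}=f_i$.

Links of equal parity involve disjoint coordinates, and each has Hessian norm at most 4. This proves the smoothness bound. Gradients and proximal maps act separately on these disjoint sets of coordinates, and only $\phi_1$ has a linear term. This proves part 1.

On chain $\nu$, the objective is $\frac{\lambda_\nu}2\sum_r\phi_r+\frac\mu2\|\xi\|^2$. Substitution into the optimality equations shows that its minimizer is $\xi_r^*=\xi_0q_\nu^r$. Put $H=\sum_\nu c_\nu/\gamma_\nu$. Choose $\xi_0$ in each chain so that its minimizer has squared norm $\pi_\nu=c_\nu/(\gamma_\nu H)$. Then $\|x^*\|^2=\sum_\nu\pi_\nu=1$.

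A vector of index $I_\nu$ has squared error at least $\pi_\nu(q_\nu^{2I_\nu}-q_\nu^{2T})$ in this chain. On the other hand, smoothness and strong convexity give $\mathbb E\|\hat x-x^*\|^2\le\kappa\epsilon$. Jensen's inequality now yields
$$
2\kappa\epsilon\ge\mathbb E\sum_\nu\pi_\nu e^{-2\gamma_\nu I_\nu}\ge\exp\Big(-\frac2H\sum_\nu c_\nu\mathbb EI_\nu\Big).
$$
Since $2\kappa\epsilon\le\sqrt\epsilon$, it follows that $\sum_\nu c_\nu\mathbb EI_\nu\ge\frac H4\ln(1/\epsilon)$. Apply (A.8). □

*Proof of Theorem 2.*

1. For each $A$ with $c_A>0$, choose $P\subseteq A$ of size $k=\min\{|A|,\lfloor n/2\rfloor\}\ge|A|/3$, and a disjoint set $P'$ of the same size. By Proposition 3(1), the coordinator's index in this chain rises by at most one per round. It passes from even to odd only in a round that meets $P$. Hence $I\le2C(A)$. Apply Proposition 3(2) and use $16\sqrt3<28$.

2. Choose $P\subseteq A$ and $P'$ in the complement, both of size $\min\{|A|,n-|A|\}$. After $X$ transmissions out of $A$, all indices inside $A$ are at most $2X+1$, and all indices outside are at most $2X$. These bounds are preserved by local computation and by every transmission. The output is held outside $A$, so $I\le2X(A)$. Apply Proposition 3(2).

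3. Use the two given sets as $P$ and $P'$. Let $t_0=0$. For $r\ge1$, let $t_r$ be the first time that an agent in the set not owning link $r$ holds an index at least $r$. Before $t_r$, no index above $r$ exists. Index $r$ must therefore have been created by an owner of link $r$, no earlier than $t_{r-1}$, and must then have travelled distance at least $\delta$. Thus $t_r\ge t_{r-1}+\delta$. Both sets hold the output, so there are at least $\delta I$ rounds. Apply Proposition 3(2). □

*Proof of Corollary 1.* When $\kappa\ge n$, the additive one in (3.1) is at most $\sqrt{\kappa|A|/n}$. Multiply (3.1) by $c_A$, sum over $A$, and compare with Theorem 2(1). □

*Proof of Theorem 3.* Let the batch sizes be $\sigma_1,\dots,\sigma_r$, used $N_1,\dots,N_r$ times. Let $\beta$ be the maximum of $\mathbb EC(A)/(Q\sqrt{|A|/n})$ over all coalitions.

A coalition of size $\lceil n/\sigma_i\rceil$ meets a batch of size $\sigma_i$ with probability at least $1-e^{-1}$. Its size is at most $2n/\sigma_i$. Hence $N_i\le3\beta Q/\sqrt{\sigma_i}$. For any $A$, with $p=|A|/n$, it follows that
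$$
\mathbb EC(A)\le\sum_iN_i\min\{1,\sigma_ip\}\le3\beta Q\sqrt p\sum_ie^{-|\ln(\sigma_ip)|/2}.
$$

The interval $[0,\ln n]$ cannot be covered by $r$ open intervals of length $(\ln n)/r$. So some $\sigma\in[1,n]$ satisfies $|\ln(\sigma_i/\sigma)|\ge(\ln n)/(2r)$ for all $i$. Take $|A|=\lceil n/\sigma\rceil$. The last sum is then at most $\sqrt2\,r\,n^{-1/(4r)}$.

Theorem 2(1), applied to this coalition alone, gives $\mathbb EC(A)\ge Q\sqrt p/28$. Combining the two bounds and using $84\sqrt2<120$ proves the claim. □

*Proof of Theorem 4.*

1. A tree arc is needed only when the batch meets the agents beyond it, and it then carries at most two vectors. Theorem 1 gives the upper bound, and the final broadcast adds at most one vector. For the lower bound, apply Theorem 2(2) to those agents or to their complement.

2. By (2.4), each batch takes $O(D)$ network rounds and $O(\operatorname{St}(S\cup\{o\}))$ transmissions. The bounds on rounds and gradients follow from Theorem 1.

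   By (A.4), the full gradients and the final broadcast use $O(\sqrt nQ)$ transmissions. Theorem 2(2), with weight one on each singleton, shows that $\Omega(\sqrt nQ)$ transmissions are necessary on every graph. It remains to bound the cost of the sampled batches, which is
   $$
   O\Big(Q\sum_{\ell<J}2^{-\ell}\,\mathbb E\operatorname{St}(S_\ell\cup\{o\})\Big), \tag{A.9}
   $$
   where $S_\ell$ is a level-$\ell$ batch.

   We use the theorem of [19]. For every $n$-point metric $\operatorname{dist}$, there is a random weighted tree containing its points whose path metric satisfies $\operatorname{dist}_T\ge\operatorname{dist}$ and $\mathbb E\operatorname{dist}_T\le\varrho\operatorname{dist}$, with $\varrho=O(\log n)$. Apply this to the graph metric. For each tree edge that splits the agents into two nonempty parts, designate a smaller part. Let $c_A$ be the expected total length of the edges whose designated part is $A$.

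   A tour of the subtree spanning $S$ shows that $\operatorname{St}(S)\le2\sum_Ac_A\mathbf 1\{S\cap A\ne\varnothing\}$. Since $o$ is uniform,
   $$
   \mathbb E\operatorname{St}(S_\ell\cup\{o\})\le2\sum_Ac_A\min\{1,(s_\ell+1)|A|/n\}.
   $$
   Lemma 2 and (A.5) bound (A.9) by $O\big(Q\log n\sum_Ac_A\sqrt{|A|/n}\big)$.

   Conversely, one transmission over a graph edge increases $\sum_Ac_AX(A)$ by at most $\varrho$. By Theorem 2(2), every $\epsilon$-accurate span method therefore needs at least $\frac Q{16\varrho}\sum_Ac_A\sqrt{|A|/n}$ expected transmissions on some instance. The ratio of the two bounds is $O(\log^2n)$.

3. Order any $s$ vertices greedily, each time choosing one farthest from those already chosen. For $i\ge2$, let $\rho_i$ be the distance from the $i$-th vertex to its predecessors. The first $i$ vertices are pairwise at distance at least $\rho_i$, so their open balls of radius $\rho_i/2$ are disjoint. Thus $ic_0(\rho_i/2)^\alpha\le n$. Joining each vertex to a nearest predecessor gives
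   $$
   \operatorname{St}\le\sum_{i=2}^s\rho_i=O(n^{1/\alpha}s^{1-1/\alpha}).
   $$
   By (A.7) and $\alpha>2$, levels $\ell\le h$ contribute to the sum in (A.9) at most
   $$
   O\Big(n^{1/\alpha}\sum_{\ell\le h}2^{\ell(1-2/\alpha)}(1+h-\ell)^4\Big)=O(\sqrt n).
   $$
   Higher levels contribute at most $n2^{-h}\le\sqrt n$. The matching lower bound was proved in part 2. □

*Proof of Corollary 2.* The lattice has diameter $k(b-1)$. An open ball of radius $\rho\le D$ contains a subcube with at least $(\rho/k)^k$ vertices. Theorem 4 therefore gives all three upper bounds and the lower bound on transmissions.

The first and last $\lceil b/4\rceil$ layers each contain at least $n/4$ agents, and they are at distance at least $(b-1)/2$. Theorem 2(3) gives the lower bound on rounds.

Finally, regard the $M$ equally weighted components as agents, pool all subspaces at a coordinator, and count each evaluation as a round with a singleton batch. Theorem 2(1) then gives $\Omega(\sqrt M\,Q)$ evaluations, recovering the bound of [5, 7]. □
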